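# A SHORT PROOF OF THE LIMIT THEOREM FOR APPROXIMATE PROPER SOLUTIONS IN VECTOR OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a vector optimization problem with values in a locally convex space ordered by a closed pointed convex cone. A theorem of Gutiérrez, Huerga, Novo and Sama concerns Henig approximate proper solutions whose errors vanish and whose values converge to the value of a feasible point. Depending on the approximation set, that point is properly efficient, weakly efficient or, when the values decrease, efficient. We obtain the three conclusions from one elementary inclusion, using only the definitions. We also reprove the accompanying descriptions of exact solution sets by intersections and upper limits. For problems with a weakly compact image, up to adding elements of the cone, the description of the efficient set holds for every base of the cone and needs no approximating family of cones.

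**Key words.** Vector optimization, Henig proper efficiency, approximate solution, dilating cone, limit behaviour

**AMS subject classifications.** 90C29, 90C48, 90C26

## 1. Introduction

A notion of approximate solution is useful only if small errors say something about exact solutions. A vector problem has several kinds of exact solution, and the kind reached in the limit depends on how the error is measured.

Kutateladze [11] measured the error by shifting the ordering cone $D$ along one vector. Gutiérrez, Jiménez and Novo [6] replaced the shifted cone by a general approximation set $C$. Gutiérrez, Huerga, Jiménez and Novo [4] combined such sets with the dilating cones of Henig [9], and the first limit results for approximate proper solutions defined by general sets appeared in [3, 4].

Gutiérrez, Huerga, Novo and Sama [5] then showed how the choice of $C$ governs the limit. Their main theorem, [5, Theorem 4.6], treats three cases.

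- If $C$ is a suitable union of translates of a dilating cone, the limit is properly efficient.
- If $D$ is solid and $C$ is a union of translates of $D$ by nonzero elements of $D$, the limit is weakly efficient.
- If $C$ is the sum of $D$ and one of its bases, and the values decrease, the limit is efficient.

Related questions in finite dimensions were studied by Hai, Huerga, Khanh and Novo [8] for equilibrium problems and by Gutiérrez [2] for quasi efficient solutions.

The only proof of the full theorem known to us is the one in [5], which follows two routes. The first two cases are reduced, through identities between sums of cones, to a limit theorem for coradiant sets, [6, Theorem 3.4(iv)]. The third case applies [7, Corollary 7(b)], a result on approximate efficiency defined by set-valued maps. Its hypotheses are verified through two further lemmas, [5, Lemmas 4.2 and 4.5].

Our aim is to replace both routes by one direct argument. We keep a single translate of a cone from the approximation set and discard the rest. The approximate proper solutions then become approximate solutions in Kutateladze's sense, along a direction that does not depend on the error. For the first two conclusions, any admissible direction works. For the third, we take the direction in which the limit is supposed to be dominated. Neither of the two external limit theorems is needed, and neither of the two lemmas. Convexity of the base and coradiance play no role in this argument.

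Section 2 contains the definitions, and Section 3 two elementary lemmas. In Section 4 we prove the main theorem from the first lemma alone. We then prove the other two theorems of [5, Section 4], removing two hypotheses from [5, Theorem 4.3(c),(d)]. The only outside result used is the strict separation theorem for convex sets, and the main theorem does not need it. Section 5 gives the conclusions.

## 2. Preliminaries

Throughout, $Y$ is a real Hausdorff locally convex space with dual $Y^*$. Cones contain the origin, $\operatorname{cone}F:=\mathbb R_+F$, and a set is *solid* if its interior is nonempty. Every convex cone $K\neq Y$ satisfies

$$
0\notin\operatorname{int}K,\qquad K+\operatorname{int}K=\operatorname{int}K,\qquad t\operatorname{int}K=\operatorname{int}K\quad(t>0). \tag{2.1}
$$

We fix a closed convex cone $D\ne\{0\}$ that is pointed, i.e., $D\cap(-D)=\{0\}$. We write $y\le_D y'$ for $y'-y\in D$, and put $D_*:=D\setminus\{0\}$. Pointedness gives $D+D_*\subset D_*$. A *base* of $D$ is a closed convex set $B\subset D_*$ with $\operatorname{cone}B=D$. A *dilating cone* is a convex cone $K\neq Y$ with $D_*\subset\operatorname{int}K$.

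Given a set $X$, a nonempty subset $S$ and a map $f:X\to Y$, we study the problem

$$
\operatorname{Minimize}_D\ f(x)\quad\text{subject to }x\in S. \tag{VOP}
$$

As $f$ and $S$ are fixed, we omit them from the notation. For $x\in S$, let

$$
\Delta(x):=f(x)-f(S).
$$

**Definition 2.1.** For a convex cone $K$, put

$$
\mathrm{WE}(K):=\{x\in S:\Delta(x)\cap\operatorname{int}K=\emptyset\}.
$$

The sets of *weakly efficient*, *efficient* and *Henig properly efficient* solutions of (VOP) are, respectively,

$$
\mathrm{WE}(D),\qquad \mathrm E:=\{x\in S:\Delta(x)\cap D_*=\emptyset\},\qquad \mathrm{He}:=\bigcup_{K\text{ dilating}}\mathrm{WE}(K).
$$

**Definition 2.2** ([4, 6]). Let $\emptyset\ne C\subset Y\setminus\{0\}$. Put $C(\varepsilon):=\varepsilon C$ for $\varepsilon>0$, and $C(0):=(\operatorname{cone}C)\setminus\{0\}$.

(a) For $\varepsilon\ge0$, the set of *$(C,\varepsilon)$-efficient solutions* is

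$$
\mathrm{AE}(C,\varepsilon):=\{x\in S:\Delta(x)\cap C(\varepsilon)=\emptyset\}.
$$

(b) For $\varepsilon>0$, the set $\mathrm{He}(C,\varepsilon)$ of *Henig $(C,\varepsilon)$-proper solutions* consists of the points $x\in S$ for which some dilating cone $D'$ satisfies

$$
C\cap(-\operatorname{int}D')=\emptyset\qquad\text{and}\qquad\Delta(x)\cap(\varepsilon C+\operatorname{int}D')=\emptyset. \tag{2.2}
$$

*Remark 2.3.* (a) These are the notions of [5], written in terms of $\Delta(x)$. The dilating cones form the class denoted there by $\mathcal G(D\setminus\{0\})$. In [5] one also requires $\operatorname{cl}\operatorname{cone}C\cap(-D)=\{0\}$ in Definition 2.2(b). Our proofs do not use this requirement.

(b) By (2.1), the first condition in (2.2) is automatic when $C\subset D'$, and in particular when $C\subset D$.

The last definition is needed only for the results that accompany the main theorem.

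**Definition 2.4** ([5, 14]). An *approximating family* for $D$ is a decreasing sequence $\{D_n\}$ of solid closed pointed convex cones such that $\bigcap_nD_n=D$ and $D_*\subset\operatorname{int}D_n$ for all large $n$. We call it *separating* if, for every $x\in S$, the cone $L(x):=\operatorname{cl}\operatorname{cone}(\Delta(x)-D)$ satisfies

$$
L(x)\cap D=\{0\}\ \Longrightarrow\ L(x)\cap D_n=\{0\}\text{ for all large }n.
$$

In [5], this property is written $\{D_n\}\in\bigcap_{x\in S}\mathcal S(D,x)$. Since an approximating family decreases, all its members are dilating cones.

## 3. Properties of approximate proper solutions

The first lemma reduces a general approximation set to a single direction. Statement (3.1) is the known observation [4, Remark 3.2(d)].

**Lemma 3.1.** *Let $\varepsilon>0$ and $x\in\mathrm{He}(C,\varepsilon)$. Then*

$$
\Delta(x)\cap(\varepsilon C+D_*)=\emptyset. \tag{3.1}
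$$

*If, moreover, $K$ is a convex cone and $q\in Y$ satisfies $q+K\subset C+D$, then*

$$
f(x)-f(u)-\varepsilon(q+d)\notin K\qquad\forall\,u\in S,\ \forall\,d\in D_*. \tag{3.2}
$$

*Proof.* Statement (3.1) follows from (2.2), because $D_*\subset\operatorname{int}D'$. It implies (3.2), since

$$
\varepsilon(q+d)+K=\varepsilon(q+K)+\varepsilon d\subset\varepsilon C+D+\varepsilon d\subset\varepsilon C+D_*.\qquad\square
$$

The second lemma serves for the converse inclusions in Theorems 4.4 and 4.6. Part (b) is the first formula of [5, Corollary 3.8]. Its proof is the usual argument that Henig proper solutions are Benson proper, followed by Definition 2.4.

**Lemma 3.2.** *(a) If $K$ is a dilating cone and $\emptyset\ne C\subset K\setminus\{0\}$, then $\mathrm{WE}(K)\subset\mathrm{He}(C,\varepsilon)$ for all $\varepsilon>0$.*

*(b) If $\{D_n\}$ is a separating approximating family, then $\mathrm{He}=\bigcup_n\mathrm{WE}(D_n)$.*

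*Proof.* (a) As $\varepsilon C+\operatorname{int}K\subset\operatorname{int}K$, we can take $D'=K$ in (2.2).

(b) Each $D_n$ is dilating, which gives "$\supset$". Conversely, let $x\in\mathrm{WE}(K)$ with $K$ dilating. By (2.1), $Y\setminus\operatorname{int}K$ is a closed cone containing $\Delta(x)-D$, so it contains $L(x)$. Hence $L(x)\cap D=\{0\}$, and therefore $L(x)\cap D_n=\{0\}$ for some $n$. Since $\Delta(x)\subset L(x)$ and $0\notin\operatorname{int}D_n$, we get $x\in\mathrm{WE}(D_n)$. $\square$

## 4. Limit behaviour

We state the main theorem with only the hypotheses that its proof uses.

**Theorem 4.1.** *Let $\emptyset\neq C\subset Y\setminus\{0\}$ and $x_0\in S$. Let $\varepsilon_k>0$ and $x_k\in\mathrm{He}(C,\varepsilon_k)$, $k\ge1$, satisfy $\varepsilon_k\to0$ and $f(x_k)\to f(x_0)$.*

*(a) If $q+K\subset C+D$ for some $q\in Y$ and some dilating cone $K$, then $x_0\in\mathrm{WE}(K)\subset\mathrm{He}$.*

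*(b) If $D$ is solid, then $x_0\in\mathrm{WE}(D)$.*

*(c) If $D\subset\operatorname{cone}C$ and $f(x_0)\le_Df(x_k)$ for all $k$, then $x_0\in\mathrm E$.*

*Proof.* In (a), use the given $K$ and $q$. In (b) and (c), take $K=D$, so that $q+K\subset C+D$ for every $q\in C$. Let $y=f(x_0)-f(u)$ with $u\in S$. For any $d\in D_*$, (3.2) gives

$$
z_k:=\bigl(f(x_k)-f(x_0)\bigr)+y-\varepsilon_k(q+d)\notin K\qquad\forall\,k. \tag{4.1}
$$

Since $z_k\to y$, we have $y\notin\operatorname{int}K$. This proves (a) and (b).

In (c), suppose that $y\in D_*$. We may then choose $q=ty\in C$ with $t>0$, and $d=y$. For large $k$,

$$
z_k=\bigl(f(x_k)-f(x_0)\bigr)+\bigl(1-\varepsilon_k(t+1)\bigr)y\in D+D=D,
$$

which contradicts (4.1). $\square$

The theorem of Gutiérrez, Huerga, Novo and Sama is a special case.

**Corollary 4.2** ([5, Theorem 4.6]). *Let $\emptyset\neq C\subset Y\setminus\{0\}$, $x_0\in S$, $\varepsilon_k>0$ and $x_k\in\mathrm{He}(C,\varepsilon_k)$, with $\varepsilon_k\downarrow0$ and $f(x_k)\to f(x_0)$.*

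*(a) If $C=G+K$ for a dilating cone $K$ and a set $G\subset K\setminus(-K)$, then $x_0\in\mathrm{He}$.*

*(b) If $D$ is solid and $C=G+D$ for a set $G\subset D_*$, then $x_0\in\mathrm{WE}(D)$.*

*(c) If $C=B+D$ for a base $B$ of $D$, and $f(x_{k+1})\le_Df(x_k)$ for all $k\geq 1$, then $x_0\in\mathrm E$.*

*Proof.* Apply the corresponding part of Theorem 4.1. In (a), take any $q\in G$. Part (b) is immediate. In (c), $B\subset C$ gives $D\subset\operatorname{cone}C$. Also $f(x_k)-f(x_j)\in D$ for $j\ge k$, and letting $j\to\infty$ gives $f(x_0)\le_Df(x_k)$, since $D$ is closed. $\square$

Passing to the limit outside an open cone is the standard way to obtain weak efficiency; compare [6, Theorem 3.4(iv)]. The simplification comes from the freedom to choose $q$ and $d$ in (4.1), which lets the same formula give efficiency.

The next example shows that the order condition in part (c) cannot be omitted, and that a limit need not be proper without the condition in part (a). Loss of properness in the limit is also discussed, for Geoffrion solutions, by Shukla, Dutta, Deb and Kesarwani [13].

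*Example 4.3.* Let $f$ be the identity on $\mathbb R^2$, let $B$ be any base of $D=\mathbb R^2_+$, and let

$$
S=\{(s,1-s):0\le s\le1\}\cup\{(1,-1)\},\qquad x_k=(1-1/k,\,1/k).
$$

At each point of $\Delta(x_k)$, one of the forms $y_1+y_2$ and $(k+1)y_1+y_2$ vanishes. The cone $K_k$ on which both forms are nonnegative is dilating, and $x_k\in\mathrm{WE}(K_k)$. By Lemma 3.2(a), $x_k\in\mathrm{He}(B+D,1/k)$. The limit $(1,0)$ is dominated by $(1,-1)$, so it is not efficient.

We now describe the exact solution sets by intersections. The following result contains [5, Theorem 4.3].

**Theorem 4.4.** *In parts (a)–(d), let $B$ be a base of $D$.*

*(a) For every $q\in D_*$,*

$$
\mathrm{He}\subset\bigcap_{\varepsilon>0}\mathrm{He}(B+D,\varepsilon)\subset\bigcap_{\varepsilon>0}\mathrm{He}(q+D,\varepsilon)\subset\mathrm{WE}(D).
$$

*(b) For every $\delta\ge0$, we have $\bigcap_{\varepsilon>\delta}\mathrm{He}(B+D,\varepsilon)\subset\mathrm{AE}(B+D_*,\delta)$.*

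*(c) If $Q\subset f(S)\subset Q+D$ for some weakly compact set $Q$, then $\mathrm{AE}(B+D,\varepsilon)\subset\mathrm{He}(B+D,\varepsilon)$ for all $\varepsilon>0$.*

*(d) With $Q$ as in (c),*

$$
\mathrm E=\bigcap_{\varepsilon>0}\mathrm{AE}(B+D,\varepsilon)=\bigcap_{\varepsilon>0}\mathrm{He}(B+D,\varepsilon).
$$

*(e) Let $\{D_n\}$ be a separating approximating family. If $C_n\subset D_n\setminus\{0\}$ and $\operatorname{int}D_n\subset(C_n+D_*)(0)$ for all $n$, then*

$$
\mathrm{He}=\bigcup_n\bigcap_{\varepsilon>0}\mathrm{He}(C_n,\varepsilon).
$$

*Proof.* (a) The first inclusion follows from Lemma 3.2(a), as $B+D\subset D_*$. For the second, write $q=tb$ with $t>0$ and $b\in B$. Then $\varepsilon(q+D)\subset t\varepsilon(B+D)$, so (2.2) and Remark 2.3(b) give $\mathrm{He}(B+D,t\varepsilon)\subset\mathrm{He}(q+D,\varepsilon)$. The third inclusion is trivial if $D$ is not solid. Otherwise it is Theorem 4.1(b) for a constant sequence $(x_k)$.

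(b) Every $y\in(B+D_*)(\delta)$ has the form $sb$ with $s>\delta$ and $b\in B$. For $\delta=0$, this holds because $y\in D_*$. For $\delta>0$, we have $y=\delta b_1+tb_2$ with $b_1,b_2\in B$ and $t>0$, so $y\in(\delta+t)B$ by convexity. Choose $\varepsilon\in(\delta,s)$. Then

$$
y=\varepsilon b+(s-\varepsilon)b\in\varepsilon(B+D)+D_*,
$$

and (3.1) shows that $y\notin\Delta(x)$ whenever $x\in\mathrm{He}(B+D,\varepsilon)$.

(c) Let $x\in\mathrm{AE}(B+D,\varepsilon)$. The set $M:=f(x)-Q$ is nonempty and weakly compact, and $M\subset\Delta(x)\subset M-D$.

For $y\in M$, the segment $[0,y]$ misses $\varepsilon B$. Indeed, $0\notin\varepsilon B$, and $sy\in\varepsilon B$ with $0<s\le1$ would give $y=sy+(1/s-1)sy\in\varepsilon(B+D)$, contrary to the choice of $x$.

In a locally convex space, a compact convex set and a disjoint closed convex set lie strictly on opposite sides of a closed hyperplane [12, Theorem 3.4(b)]. As the segment contains $0$, we can normalize to obtain $\lambda\in Y^*$ with $\lambda(y)<1$ and $\lambda>1$ on $\varepsilon B$. By weak compactness, finitely many such functionals $\lambda_1,\dots,\lambda_m$ satisfy $M\subset\bigcup_i\{\lambda_i<1\}$.

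Each $\lambda_i$ is positive on $D_*$, so $D':=\bigcap_i\{\lambda_i\ge0\}$ is a dilating cone. Moreover,

$$
\Delta(x)\subset M-D\subset\bigcup_i\{\lambda_i<1\},\qquad \varepsilon(B+D)+D'\subset\bigcap_i\{\lambda_i>1\}.
$$

Together with Remark 2.3(b), this gives (2.2) for $C=B+D$.

(d) We have

$$
\mathrm E\subset\bigcap_{\varepsilon>0}\mathrm{AE}(B+D,\varepsilon)\subset\bigcap_{\varepsilon>0}\mathrm{He}(B+D,\varepsilon)\subset\mathrm E.
$$

The inclusions follow, in order, from $\varepsilon(B+D)\subset D_*$, from part (c), and from Theorem 4.1(c) for a constant sequence $(x_k)$.

(e) By hypothesis, $\operatorname{int}D_n\subset\bigcup_{\varepsilon>0}(\varepsilon C_n+D_*)$. Hence (3.1) gives $\bigcap_{\varepsilon>0}\mathrm{He}(C_n,\varepsilon)\subset\mathrm{WE}(D_n)$, and Lemma 3.2(a) gives equality. Take the union over $n$ and apply Lemma 3.2(b). $\square$

*Remark 4.5.* (a) In [5, Theorem 4.3(c),(d)] it is assumed that $f(S)=Q+H$, with $Q$ weakly compact and $0\in H\subset D$. This implies our hypothesis. It is also assumed there that $B$ is weakly compact and that $D$ has an approximating family, and we use neither assumption.

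For instance, parts (c) and (d) now apply to $D=\ell^2_+$ with the base $\{y\in D:\sum_n2^{-n}y_n=1\}$. This cone has no weakly compact base: such a base would contain a bounded sequence of multiples of the unit vectors $e_n$, and hence its weak limit $0$.

(b) The convexity step in part (b) is taken from the proof of [5, Lemma 4.2]. Polyhedral dilating cones, like the one in part (c), are a familiar device in finite dimensions; see Kaliszewski [10] and Weidner [15]. For existence and density of exact Henig solutions in weakly compact subsets of normed spaces, see García-Castaño and Melguizo-Padial [1].

Finally, we treat upper limits. For a topological space $X$ and sets $F(\varepsilon)\subset X$, the set $\limsup_{\varepsilon\to0}F(\varepsilon)$ consists of the limits of sequences $x_k\in F(\varepsilon_k)$ with $\varepsilon_k>0$ and $\varepsilon_k\to0$.

**Theorem 4.6** ([5, Theorem 4.10]). *Let $X$ be a Hausdorff space, let $S$ be closed, and let $f$ be continuous on $S$.*

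*(a) If $\{D_n\}$ is a separating approximating family and $\emptyset\ne G_n\subset D_n\setminus\{0\}$ for all $n$, then*

$$
\bigcup_n\limsup_{\varepsilon\to0}\mathrm{He}(G_n+D_n,\varepsilon)=\mathrm{He}.
$$

*(b) If $D$ is solid and $\emptyset\neq G\subset D_*$, then*

$$
\limsup_{\varepsilon\to0}\mathrm{He}(G+D,\varepsilon)\subset\limsup_{\varepsilon\to0}\mathrm{AE}(G+\operatorname{int}D,\varepsilon)=\mathrm{WE}(D).
$$

*Proof.* If $x_k\in S$ and $x_k\to x_0$, the hypotheses give $x_0\in S$ and $f(x_k)\to f(x_0)$.

(a) By Theorem 4.1(a), the $n$th upper limit is contained in $\mathrm{WE}(D_n)$. Since $D_n$ is pointed, $G_n+D_n\subset D_n\setminus\{0\}$, so Lemma 3.2(a) and constant sequences give the reverse inclusion. Lemma 3.2(b) completes the proof.

(b) We have $\varepsilon(G+\operatorname{int}D)\subset\varepsilon(G+D)+D_*$, so the inclusion follows from (3.1). As $G+\operatorname{int}D\subset\operatorname{int}D$, every set $\mathrm{AE}(G+\operatorname{int}D,\varepsilon)$ contains $\mathrm{WE}(D)$.

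Conversely, let $x_k\in\mathrm{AE}(G+\operatorname{int}D,\varepsilon_k)$, with $x_k\to x_0$ and $0<\varepsilon_k\to0$. Fix $q\in G$. For every $u\in S$, the points $f(x_k)-f(u)-\varepsilon_kq$ lie outside $\operatorname{int}D$, and so does their limit $f(x_0)-f(u)$. Thus $x_0\in\mathrm{WE}(D)$. $\square$

## 5. Conclusions

The three cases of [5, Theorem 4.6] follow from the single relation (4.1). The proof also shows what each case requires of the approximation set, once the errors vanish and the values converge to the value of a feasible point.

Weak efficiency requires nothing of $C$. For proper efficiency, it is enough that $C+D$ contain one translate of a dilating cone. For efficiency, it is enough that $C$ meet every ray of $D$ and that the values lie above their limit.

The descriptions of the exact solution sets in [5, Theorems 4.3 and 4.10] follow by similarly short arguments. When $Q\subset f(S)\subset Q+D$ for a weakly compact set $Q$, any base of $D$ can be used to recover the efficient set.
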